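# Cost Linearization and the Elasticity Bound: Existence, Uniqueness and Convergence of Wasserstein Singular Vectors at Every Regularization Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein singular vectors learn two metrics from an unlabeled data matrix, one on its rows and one on its columns. Each is required to be the optimal transport distance induced by the other. Huizing, Cantini and Peyré proved existence in the presence of a regularizer of weight $\tau>0$, and convergence of the power iteration when $\tau$ is large. They left open existence at $\tau=0$ and convergence at small $\tau$. We settle both questions.

**The main tool is an elasticity bound** on the logarithmic derivative of the transport value with respect to the ground cost. It yields the contraction
$$d_H\bigl(\Phi^\tau_A(C),\Phi^\tau_A(C')\bigr)\le\frac{d_H(C,C')}{1+2\tau}$$
in Hilbert's projective metric, for all data.

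T1 (regularized convergence): for every $\tau>0$ the singular pair is unique, and the power iteration converges with factor $(1+2\tau)^{-2}$. This factor is sharp.

T2 (existence): at $\tau=0$, existence can fail for a positive $4\times4$ matrix. It holds for almost every matrix with any prescribed connected support. We also give a necessary and sufficient test.

T3 (uniqueness): at $\tau=0$, uniqueness can fail. We characterize it for positive matrices.

T4 (unregularized convergence): whenever a singular pair exists at $\tau=0$, an averaged power iteration converges linearly to one.

O5 (entropic transport): the contraction persists for the Sinkhorn divergence in an explicit range of the entropic parameter.

**Dependency structure.** T1 and O5 follow from the elasticity bound. T2 studies the solutions of T1 as $\tau\downarrow0$. T3 and T4 apply whenever T2 provides a solution.

## 1. Introduction

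**The problem.** Comparing histograms by optimal transport requires a ground metric on their features. Supervised methods learn this metric from labels [4]. Huizing, Cantini and Peyré [7] proposed a label-free alternative. A metric on features induces a transport distance between samples, and a metric on samples induces one between features. A pair of metrics that reproduce each other up to scale is called a pair of *Wasserstein singular vectors*. In single-cell genomics, for example, this gives a geometry on cells and a geometry on genes at the same time.

The analysis in [7] adds $\tau$ times a fixed norm to each transport distance. Two questions remain from that work.

1. Is the learned pair unique, and does the power iteration find it, when $\tau>0$ is small?
2. Does a pair of metrics exist at all when $\tau=0$?

Small $\tau$ is the regime of interest. When $\tau$ is large, the output is a perturbation of the fixed norm, and transport contributes little.

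**Core contribution: cost linearization and the elasticity bound.** The derivative of a transport value with respect to its cost is an optimal plan. We apply this identity to *relative* changes of the cost. After normalization, the range of any relative change contains zero, while the regularizer stays constant. The range therefore shrinks by the share of the output that comes from transport. That share is at most $1/(1+2\tau)$.

**Overview of the method.** The contraction answers the first question (T1). For the second, we let $\tau\downarrow0$. The limit can fail to be a metric only if the data admit a *lumping*, meaning compatible partitions of samples and features. We show that generic data with connected support have no proper lumping (T2). The supports of optimal plans then decide uniqueness (T3), and concavity in the cost gives convergence of the averaged iteration (T4).

**Difference from existing work.** To our knowledge, the strongest previous guarantees are those of [7]: existence for $\tau>0$, a sufficient connectivity condition for uniqueness, and linear convergence for sufficiently large $\tau$. Auffenberg, Bresch, Melnyk and Steidl [2] prove linear convergence of a stochastic iteration under additional conditions on the maps. Düsterwald, Hromadka and Yamada [5] accelerate the method using tree metrics. T1 removes every threshold on $\tau>0$, with a rate independent of the data and the dimensions. T2 and T4 give existence and a convergent algorithm with no regularizer.

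**Comparison with classical work.** Several ingredients are known, and we claim none of them as new.

- Contraction in Hilbert's metric goes back to Birkhoff [3]. Bounding contraction ratios through derivatives, the comparison lemma below, and vanishing perturbations are standard in nonlinear Perron–Frobenius theory [9].
- Völlering [12] constructs Wasserstein eigen-pseudometrics for a Markov chain and relates their degeneracy to lumpability. T2 uses this connection.
- The lower bound on a transport contraction rate by a linear eigenvalue is familiar from coarse Ricci curvature [11].
- The criterion in T3 is analogous to the dominion conditions of Akian, Gaubert and Hochart [1]. Here the second solution must also satisfy the triangle inequality.
- Convergence of averaged order-preserving maps is due to Jiang [8], and linear rates for piecewise affine maps to Lins [10]. T4 applies these principles, with a direct proof.

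**Strength of the claims.** All five results are proved in full, and none relies on numerical evidence. The rate in T1 is explicit, whereas the rate in T4 depends on the instance. T4 concerns the averaged iteration only. O5 does not cover every value of the entropic parameter.

**Open problems.** We do not determine (i) whether averaging can be omitted at $\tau=0$, (ii) whether the criterion of T3 holds for almost every matrix, or (iii) what happens outside the range of O5.

**Notation.** The indices $i,j$ denote samples and $k,l$ denote features. We write $\|C\|$ for the largest absolute entry of $C$ and $\odot$ for the entrywise product. Inequalities between arrays are entrywise.

## 2. Preliminaries

**Data.** Let $X\in\mathbb R_{\ge0}^{m\times n}$, with $m,n\ge2$, have no zero row or column. Normalizing its rows gives histograms $a_1,\dots,a_m$ on the features. Normalizing its columns gives histograms $b_1,\dots,b_n$ on the samples. These are the rows of stochastic matrices $A$ and $B$. The *support graph* of $X$ is the bipartite graph joining $i$ to $k$ when $X_{ik}>0$.

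**Assumption 2.1.** The $a_i$ are pairwise distinct, and so are the $b_k$.

This is necessary for the induced distances to be metrics, and we assume it throughout. Put
$$R^A_{ij}=\|a_i-a_j\|_1,\qquad R^B_{kl}=\|b_k-b_l\|_1 ,$$
and let $r>0$ be the smallest off-diagonal entry of these two matrices.

**Transport maps.** A *cost* is a symmetric nonnegative matrix with zero diagonal. It is *positive* if its off-diagonal entries are positive, and *normalized* if $\|C\|=1$. Let $W_C(a,b)$ be the minimum of $\langle\pi,C\rangle$ over couplings $\pi$ of $a$ and $b$. Leaving the common mass in place shows that
$$0\le W_C(a,b)\le\tfrac12\|C\|\,\|a-b\|_1. \tag{1}$$
Following [7], define
$$\Phi^\tau_A(C)_{ij}=W_C(a_i,a_j)+\tau\|C\|R^A_{ij},$$
and define $\Phi_B^\tau$ symmetrically. Both maps are continuous, monotone and positively homogeneous. By the gluing lemma they preserve pseudometrics.

**Definition 2.2.** A *singular pair* at level $\tau$ is a pair of normalized metrics $(C,D)$ such that
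$$\Phi_A^\tau(C)=\mu D,\qquad \Phi_B^\tau(D)=\lambda C$$
for some $\lambda,\mu>0$. Its *value* is $\rho=\sqrt{\lambda\mu}$.

The power iteration is
$$D^{(t)}=\frac{\Phi^\tau_A(C^{(t-1)})}{\|\Phi^\tau_A(C^{(t-1)})\|},\qquad C^{(t)}=\frac{\Phi^\tau_B(D^{(t)})}{\|\Phi^\tau_B(D^{(t)})\|}. \tag{2}$$

**Stacked form.** Let $\mathcal E$ consist of all unordered pairs of distinct features and all unordered pairs of distinct samples. We view a pair of costs as a vector $z=(C,D)\in\mathbb R_{\ge0}^{\mathcal E}$, and set
$$W(z)=\bigl(\Phi_B^0(D),\Phi_A^0(C)\bigr),\qquad N(z)=\bigl(\|D\|R^B,\|C\|R^A\bigr).$$
Then
$$W(z)_e=\min_{\pi\in\Pi_e}\langle\pi,z\rangle,$$
where $\Pi_e$ is the polytope of couplings of the two histograms indexed by $e$. In particular, $W$ is concave and piecewise linear. A coupling *charges* the pair $\{k,l\}$ if $\pi_{kl}+\pi_{lk}>0$.

The substitution $z=(C,\sqrt{\mu/\lambda}\,D)$ identifies singular pairs with the metric solutions, up to scale, of
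$$W(z)+\tau N(z)=\rho z. \tag{3}$$

**Lemma 2.3 (Comparison).** Let $F$ be a monotone, positively homogeneous self-map of a nonnegative orthant. Suppose $F(z)\le\alpha z$ for some $z>0$, and $F(y)\ge\beta y$ for some nonzero $y\ge0$. Then $\beta\le\alpha$.

*Proof.* Rescale $y$ so that $y\le z$, with equality at some coordinate $e$. Then $\beta y_e\le F(y)_e\le F(z)_e\le\alpha y_e$, and $y_e>0$. ∎

**Hilbert's metric.** For positive costs, define
$$d_H(C,C')=\max_{k\ne l}\log\frac{C'_{kl}}{C_{kl}}-\min_{k\ne l}\log\frac{C'_{kl}}{C_{kl}}.$$
This quantity is unchanged by rescaling either cost. In logarithmic coordinates it is a norm modulo constants, so the normalized positive costs form a complete metric space. For two normalized costs, the maximum above is nonnegative and the minimum is nonpositive. Since $|x-y|\le|\log x-\log y|$ on $(0,1]$, we get
$$\|C-C'\|\le d_H(C,C'). \tag{4}$$

**Entropic transport.** Let $H$ denote Shannon entropy. For $\varepsilon\ge0$ and normalized $C$, set
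$$E_C(a,b)=\min_\pi\Bigl\{\langle\pi,C\rangle-\varepsilon\bigl[H(\pi)-\tfrac12H(a)-\tfrac12H(b)\bigr]\Bigr\},$$
$$S_C(a,b)=E_C(a,b)-\tfrac12E_C(a,a)-\tfrac12E_C(b,b).$$
The marginal entropies cancel, so $S_C$ is the usual Sinkhorn divergence [6]. Define
$$\Phi_A^{\tau,\varepsilon}(C)_{ij}=S_C(a_i,a_j)+\tau R^A_{ij},$$
and extend this to all costs by homogeneity. Note that $\Phi_A^{\tau,0}=\Phi_A^\tau$.

## 3. Cost Linearization and the Elasticity Bound

### 3.1 Differentiation with respect to the cost

Let $\pi^{ij}$ be a minimizer for $E_C(a_i,a_j)$, and put $\bar\pi^{ij}=\frac12(\pi^{ii}+\pi^{jj})$.

**Lemma 3.1.** Along a Lipschitz path $C_s$ of normalized costs, $s\mapsto\Phi_A^{\tau,\varepsilon}(C_s)_{ij}$ is Lipschitz. For almost every $s$,
$$\frac{d}{ds}\Phi_A^{\tau,\varepsilon}(C_s)_{ij}=\langle\pi^{ij}-\bar\pi^{ij},\dot C_s\rangle .$$

*Proof.* The function $C\mapsto E_C(a,b)$ is a minimum of affine functions, each 1-Lipschitz for $\|\cdot\|$. Fix a time at which both $C_s$ and $E_{C_s}(a,b)$ are differentiable, and fix a minimizer $\pi$ at that time. Its objective value lies above $E_{C_s}(a,b)$ along the whole path and touches it at this time. The two derivatives therefore agree.

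Apply this to the three terms of $S_C$. The regularizer is constant on normalized costs. ∎

### 3.2 The elasticity bound (the core result)

**Proposition 3.2.** Write $\Phi=\Phi_A^{\tau,\varepsilon}$. Suppose that, for all normalized positive $C$ and all $i\ne j$,
$$\Phi(C)_{ij}>0,\qquad \langle\pi^{ij},C\rangle\le p\,\Phi(C)_{ij},\qquad \langle\bar\pi^{ij},C\rangle\le q\,\Phi(C)_{ij}.$$
Then, for all positive costs $C,C'$,
$$\boxed{d_H\bigl(\Phi(C),\Phi(C')\bigr)\le(p+q)\,d_H(C,C').}$$

*Proof.* Let $h=\log(C'/C)$ off the diagonal. For $s\in[0,1]$, put
$$\widetilde C_s=C\odot e^{sh},\qquad C_s=\widetilde C_s/\|\widetilde C_s\|.$$
The function $\log\|\widetilde C_s\|$ is a maximum of affine functions with slopes $h_{kl}$. Its derivative $h_*(s)$ thus exists at all but finitely many $s$ and lies in $[\min h,\max h]$.

We have $\dot C_s=C_s\odot(h-h_*)$. The entries of $h-h_*$ lie in $[-\beta,\alpha]$, where
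$$\alpha=\max h-h_*\ge0,\qquad\beta=h_*-\min h\ge0,\qquad\alpha+\beta=d_H(C,C').$$
By Lemma 3.1 and the hypotheses, for almost every $s$,
$$-p\beta-q\alpha\le\frac{d}{ds}\log\Phi(C_s)_{ij}\le p\alpha+q\beta .$$
This interval is the same for every pair $\{i,j\}$, and its length is $(p+q)\,d_H(C,C')$. Subtract the derivatives for any two pairs and integrate over $[0,1]$. ∎

Now take $\varepsilon=0$ and $\tau>0$. The self-couplings have zero cost, so we may take $q=0$. By (1), for normalized $C$,
$$\frac{W_C(a_i,a_j)}{W_C(a_i,a_j)+\tau R^A_{ij}}\le\frac{1}{1+2\tau}.$$
Writing $\theta=2\tau/(1+2\tau)$, we conclude that
$$\boxed{\Phi_A^\tau\text{ and }\Phi_B^\tau\text{ are }(1-\theta)\text{-Lipschitz for }d_H.} \tag{5}$$

### 3.3 Relation to the later results

| Result | Ingredients |
|---|---|
| T1 | The contraction (5) |
| T2 | T1 and Lemma 2.3 |
| T3, T4 | Linearization of $W$ by optimal plans; monotonicity and concavity |
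| O5 | Proposition 3.2 with $q>0$ |

## 4. T1: Regularized Convergence

### 4.1 Statement

**Theorem 4.1.** Let $\tau>0$ be arbitrary.

**(a) Uniqueness and convergence.** There is exactly one singular pair $(C_\tau,D_\tau)$. From any nonzero cost $C^{(0)}$, iteration (2) satisfies, for all $t\ge1$,
$$\max\bigl\{\|C^{(t)}-C_\tau\|,\|D^{(t)}-D_\tau\|\bigr\}\le 2\log\Bigl(1+\frac1{2\tau}\Bigr)(1+2\tau)^{-2(t-1)}.$$

**(b) Sharpness.** The factor $(1+2\tau)^{-2}$ cannot be improved uniformly over data matrices.

**(c) Stability.** Suppose every histogram of a second matrix $X'$ is within $\delta$ in $\ell_1$ of the corresponding histogram of $X$. Let $r$ be the smaller of the two separation constants. Then
$$\max\bigl\{\|C_\tau-C'_\tau\|,\|D_\tau-D'_\tau\|\bigr\}\le\frac{(1+2\tau)^2}{\tau^2r}\,\delta .$$

### 4.2 Proof

**Part (a).** By (5), one full step of (2) contracts the normalized positive costs by $(1-\theta)^2$. Banach's theorem gives a unique fixed point, and hence a unique pair of positive costs solving the singular equations. Iterates started at a metric remain metrics. The limiting pair therefore satisfies the triangle inequality.

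For every normalized cost $C$, inequality (1) gives
$$\tau R^A\le\Phi_A^\tau(C)\le(\tau+\tfrac12)R^A.$$
Consequently $d_H(D^{(1)},D_\tau)\le2\log(1+1/(2\tau))$. Apply (5) at each later half-step, and then use (4).

**Part (b).** Take $X=I_n$ with $n\ge3$. Each half-step maps an off-diagonal entry $c$ of a normalized cost to $(c+2\tau)/(1+2\tau)$. The error $1-c$ is multiplied by exactly $1/(1+2\tau)$.

**Part (c).** Suppose normalized positive costs $C',D'$ satisfy
$$d_H(D',\Phi_A^\tau C')\le\eta,\qquad d_H(C',\Phi_B^\tau D')\le\eta.$$
Let $M=\max\{d_H(C',C_\tau),d_H(D',D_\tau)\}$. By (5), $M\le\eta+(1-\theta)M$, so
$$M\le\eta/\theta. \tag{6}$$

Now let $(C',D')$ be the singular pair of $X'$. Replacing the histograms of $X'$ by those of $X$ changes each transport value by at most $\delta$, by the triangle inequality and (1). It changes each regularizer term by at most $2\tau\delta$. Both versions of each off-diagonal entry are at least $\tau r$. Thus (6) applies with $\eta=2(1+2\tau)\delta/(\tau r)$, and (4) finishes the proof. ∎

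**Remark 4.2.** The contraction does not require $A$ and $B$ to come from the same matrix. It also allows any regularizing norm $R$. If $\|\cdot\|_1\le\gamma R(\cdot)$, the factor in (5) becomes $1/(1+2\tau/\gamma)$.

## 5. T2: Existence Without Regularization

### 5.1 Statement

Let $(z_\tau,\rho_\tau)$ be the solution of (3) given by T1, scaled so that $\|z_\tau\|=1$.

A *lumping* is a partition of the samples together with a partition of the features, subject to two conditions:

- samples in the same block give equal mass to each feature block;
- features in the same block give equal mass to each sample block.

We identify a lumping with the set $L\subseteq\mathcal E$ of pairs lying within a block. It is *proper* if $L\ne\varnothing$ and $L\ne\mathcal E$.

Every $e\in L$ admits a coupling that charges only pairs in $L$. Minimizing over these couplings defines a monotone homogeneous map $W^L$ on $\mathbb R_{\ge0}^L$. The *inner rate* of $L$ is
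$$\rho_{\rm in}(L)=\inf\{\alpha:\ W^L(y)\le\alpha y\text{ for some }y>0\}.$$

**Theorem 5.1.** The following statements concern $\tau=0$.

**(a) Pseudometric solutions.** As $\tau\downarrow0$, the values $\rho_\tau$ decrease to a limit $\rho_0>0$. Every limit point $z_0$ of $z_\tau$ is a pair of nonzero pseudometrics with $W(z_0)=\rho_0z_0$.

**(b) Exact test.** Fix any such limit point. A singular pair exists if and only if $z_0>0$. Every singular pair has value $\rho_0$.

**(c) The obstruction.** A singular pair exists if $\rho_{\rm in}(L)>\rho_0$ for every proper lumping $L$. None exists if $\rho_{\rm in}(L)<\rho_0$ for some proper lumping.

**(d) Generic classification.** Fix a support graph $\Gamma$, and consider the matrices with this support that satisfy Assumption 2.1.

- If $\Gamma$ is connected, Lebesgue-almost every such matrix has a singular pair.
- If $\Gamma$ is a perfect matching, every such matrix has one.
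- In all other cases, no such matrix has one.

**(e) A positive counterexample.** Let
$$M_p=\frac12\begin{pmatrix}1+p&1-p\\1-p&1+p\end{pmatrix}.$$
For $0<q<p<1$, the matrix $X=M_p\otimes M_q$ has no singular pair.

### 5.2 Proof

**Part (a).** Lemma 2.3 shows that $\rho_\tau$ is nondecreasing in $\tau$. Since $W(z_\tau)\le\rho_\tau z_\tau$, the same lemma gives
$$y\ge0,\quad y\ne0,\quad W(y)\ge\beta y\quad\Longrightarrow\quad\rho_0\ge\beta. \tag{7}$$

The matrices $A$ and $B$ are adjoint for the inner products weighted by the row and column sums of $X$. They preserve constants, and hence they preserve mean-zero functions. Since the rows of $A$ are distinct, $A$ is nonzero on mean-zero functions. The singular value decomposition therefore gives nonconstant $f,g$ and $\sigma>0$ with $Af=\sigma g$ and $Bg=\sigma f$.

Put $y_{kl}=|f_k-f_l|$ and $y_{ij}=|g_i-g_j|$. Every coupling $\pi$ of $a_i$ and $a_j$ satisfies
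$$\langle\pi,y\rangle\ge|\langle f,a_i-a_j\rangle|=\sigma y_{ij},$$
and the same holds for feature pairs. By (7), $\rho_0\ge\sigma>0$.

The equation for $z_0$ and its triangle inequalities follow by continuity. Finally, (1) and (3) show that $\rho_\tau$ times the norm of either block of $z_\tau$ is at most $1+2\tau$ times the norm of the other block. One block has norm one, so both norms stay bounded away from zero as $\tau\downarrow0$.

**Part (b).** If $z_0>0$, it is a metric solution of (3).

Conversely, let $z>0$ solve $W(z)=\rho z$. Choose $K$ with $N(z)\le Kz$. Lemma 2.3 gives
$$\rho\le\rho_\tau\le\rho+K\tau,$$
so $\rho=\rho_0$. Let $\beta=\min_e(z_\tau)_e/z_e$. At a coordinate $e$ attaining this minimum,
$$(\rho+K\tau)\beta z_e\ge\rho_\tau(z_\tau)_e=W(z_\tau)_e+\tau N(z_\tau)_e\ge\rho\beta z_e+\tau N(z_\tau)_e .$$
Thus $\beta\ge N(z_\tau)_e/(Kz_e)$. By the last step of part (a), this is bounded below by a positive constant for all small $\tau$. Every limit point is therefore positive.

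**Part (c).** If $z$ is a metric solution, then $W^L(z|_L)\ge\rho_0z|_L$. Lemma 2.3 gives $\rho_{\rm in}(L)\ge\rho_0$. This proves the second assertion.

For the first, suppose no singular pair exists. By (a) and (b), the zero set $L$ of $z_0$ is neither empty nor all of $\mathcal E$. It defines two partitions, because $z_0$ consists of pseudometrics. Each $e\in L$ has a coupling of zero $z_0$-cost. Such a coupling stays within blocks, so the two histograms give equal mass to every block. Hence $L$ is a proper lumping.

Take a sequence along which $z_\tau\to z_0$. For $e\in L$,
$$W(z_\tau)_e\le\rho_\tau(z_\tau)_e\to0.$$
Each extreme point of $\Pi_e$ that charges a pair outside $L$ has a strictly positive limiting cost. There are finitely many extreme points, so eventually none of these is optimal. It follows that
$$W^L(z_\tau|_L)=W(z_\tau)|_L\le\rho_\tau z_\tau|_L .$$
Therefore $\rho_{\rm in}(L)\le\rho_0$.

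**Part (d), connected support.** Consider the following condition.

> **(G)** If $i\ne j$ and $a_i(J)=a_j(J)$ for a set $J$ of features, then this common mass is $0$ or $1$. The same holds with samples and features exchanged.

Whether $a_i(J)\in(0,1)$ depends only on $\Gamma$. When it does lie in $(0,1)$, it is strictly monotone in a free entry of row $i$, and $a_j(J)$ does not depend on that entry. By Fubini's theorem, equality holds only on a null set. There are finitely many triples $(i,j,J)$, and the argument for columns is the same. So (G) holds almost everywhere.

Assume (G), and let $L$ be a nonempty lumping. By symmetry, suppose it has a sample block $I$ with $|I|\ge2$. By (G), all the histograms $a_i$ with $i\in I$ are supported on one feature block $J$. They are distinct, so $|J|\ge2$.

Applying (G) again, all the histograms $b_k$ with $k\in J$ are supported on one sample block. That block is $I$, because some edge of $\Gamma$ joins $I$ to $J$. Thus no edge leaves $I\cup J$. Connectivity forces $L=\mathcal E$. There is no proper lumping, and (c) gives existence.

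**Part (d), disconnected support.** If $\Gamma$ is a perfect matching, the two discrete metrics form a singular pair.

Otherwise, let $y_e$ be the indicator that the two elements of $e$ lie in different components. Then $W(y)=y$, so $\rho_0\ge1$ by (7). A metric solution would thus satisfy $z\le W(z)$.

Choose a component that is not a single edge. By Assumption 2.1 it contains at least two samples. On these samples $P=AB$ is irreducible with positive diagonal, so $P^t>0$ for some $t$. Using independent couplings $2t$ times gives
$$z_{ij}\le\sum_{i',j'}(P^t)_{ii'}(P^t)_{jj'}\,z_{i'j'},$$
where $z_{i'i'}=0$. The diagonal terms have positive weight. The right side is therefore strictly below the largest sample distance in the component. Choosing $\{i,j\}$ to attain that distance gives a contradiction.

**Part (e).** Index both samples and features by $\{0,1\}^2$. Let $y^{(s)}$ be the indicator that two indices differ in bit $s$. Then
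$$W(y^{(1)})=p\,y^{(1)},\qquad W(y^{(2)})=q\,y^{(2)},$$
so $\rho_0\ge p$ by (7).

Partitioning by the first bit gives a proper lumping $L$. For a pair in $L$, couple the first bits identically and the second bits maximally. The resulting points differ with probability $q$. Hence $W^L(\mathbf 1)\le q\mathbf 1$, and
$$\rho_{\rm in}(L)\le q<p\le\rho_0.$$
Part (c) rules out a singular pair. ∎

## 6. T3: Uniqueness Without Regularization

### 6.1 Statement

Let $z$ be a metric solution of $W(z)=\rho z$. A nonempty set $L\subseteq\mathcal E$ is *weakly closed* if every $e\in L$ has a $z$-optimal coupling that charges only pairs in $L$. It is *strongly closed* if all $z$-optimal couplings of every $e\in L$ have this property.

**Theorem 6.1.** If every strongly closed set meets every weakly closed set, then the singular pair at $\tau=0$ is unique. If $X>0$, the converse also holds.

For $0<p<1$, the positive matrix $M_p\otimes M_p$ has a continuum of singular pairs.

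### 6.2 Proof

**Sufficiency.** Suppose $z'$ is a metric solution that is not proportional to $z$. It has the same value $\rho$, by T2. Let $\alpha>\beta$ be the maximum and minimum of $z'/z$, attained on the sets $L_1$ and $L_2$ respectively.

For $e\in L_1$ and any $z$-optimal $\pi\in\Pi_e$,
$$\alpha\rho z_e=W(z')_e\le\langle\pi,z'\rangle\le\alpha\langle\pi,z\rangle=\alpha\rho z_e.$$
Equality forces $\pi$ to charge only $L_1$. So $L_1$ is strongly closed.

For $e\in L_2$ and a $z'$-optimal $\pi\in\Pi_e$,
$$\beta\rho z_e=\langle\pi,z'\rangle\ge\beta\langle\pi,z\rangle\ge\beta\rho z_e.$$
Hence $\pi$ is $z$-optimal and charges only $L_2$. So $L_2$ is weakly closed and disjoint from $L_1$.

**Necessity.** Let $X>0$. Suppose a strongly closed set $L_1$ is disjoint from a weakly closed set $L_2$. Let $U\subseteq L_1$ be the set of pairs charged by some optimal coupling of some element of $L_1$. Then $U$ is nonempty and strongly closed.

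We first show that, for distinct $k,l,s$,
$$\{k,l\}\in U,\quad z_{kl}=z_{ks}+z_{sl}\quad\Longrightarrow\quad\{k,s\},\{s,l\}\in U. \tag{8}$$
Take an optimal coupling of an element of $L_1$ with, say, $\pi_{kl}>0$. For a metric cost, some optimal coupling leaves all common mass in place. Since $X>0$, that coupling has positive diagonal. Averaging the two, we may assume that $\pi_{ss}>0$ as well. Now move a small mass from each of $(k,l),(s,s)$ to each of $(k,s),(s,l)$. This preserves the marginals and the cost, which proves (8). The same argument applies to sample pairs.

Set $y=z$ on $U$ and $y=(1-\delta)z$ elsewhere, with $\delta>0$ small. Then $y$ is a pair of metrics. Indeed, strict triangle inequalities survive a small perturbation. A tight one survives if its long side is outside $U$, and otherwise it survives by (8).

Next, $W(y)\ge\rho y$. Outside $U$ this follows from $y\ge(1-\delta)z$. For $e\in U$, each $z$-optimal extreme coupling has $y$-cost exactly $\rho z_e$. The finitely many other extreme couplings have larger $y$-cost when $\delta$ is small.

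The iterates $(W/\rho)^t(y)$ therefore increase, and they are bounded by $z$. Their limit $z'$ is a metric solution equal to $z$ on $U$. By weak closedness and induction, every iterate is at most $(1-\delta)z$ on $L_2$. Thus $z'$ is not proportional to $z$.

**The example.** Use the notation of Theorem 5.1(e) with $q=p$. The product of the two maximal couplings is optimal for $y^{(1)}$ and $y^{(2)}$ simultaneously. Hence $\alpha y^{(1)}+\beta y^{(2)}$ is a metric solution with value $p$ for all $\alpha,\beta>0$. ∎

## 7. T4: Unregularized Convergence

### 7.1 Statement

**Theorem 7.1.** Suppose a singular pair exists at $\tau=0$. From any pair of metrics $z^{(0)}$, the averaged iteration
$$z^{(t+1)}=\frac{z^{(t)}+W(z^{(t)})}{\|z^{(t)}+W(z^{(t)})\|}$$
converges to a metric solution $z^{(\infty)}$ of $W(z)=\rho_0z$. There are constants $K<\infty$ and $\gamma<1$ such that
$$\|z^{(t)}-z^{(\infty)}\|\le K\gamma^t .$$

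By T2, this applies to almost every matrix with connected support. It requires neither uniqueness nor knowledge of $\rho_0$.

### 7.2 Proof

Put $G=(\mathrm{id}+W)/(1+\rho_0)$. By homogeneity, $z^{(t)}$ is the normalization of $G^tz^{(0)}$, so it suffices to study this orbit.

The map $G$ is monotone, homogeneous and concave, and it preserves metrics. Monotonicity and homogeneity imply
$$\|\log Gx-\log Gy\|\le\|\log x-\log y\|\qquad(x,y>0). \tag{9}$$
They also confine the orbit between two positive multiples of a positive fixed point.

**Convergence.** Let $\Omega$ be the set of limit points of the orbit. It is compact, and $G\Omega=\Omega$. The forward orbit of any $w\in\Omega$ is dense in $\Omega$. To see this, note that the original orbit comes arbitrarily close to $w$. By (9), it then stays equally close to the orbit of $w$ forever.

Let $v$ be the coordinatewise minimum of $\Omega$. Then $Gv\le Gx$ for all $x\in\Omega$, so $Gv\le v$. Hence $G^tv$ decreases to a positive fixed point $u\le v$.

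Suppose $u_e=v_e$. We claim that $x_e=u_e$ for every $x\in\Omega$. For $x\ge u$, monotonicity of $W$ gives
$$(Gx)_e-u_e\ge\frac{x_e-u_e}{1+\rho_0}. \tag{10}$$
Choose $x^0\in\Omega$ with $x^0_e=u_e$, and choose successive preimages $x^{-1},x^{-2},\dots$ in $\Omega$. By (10), each has coordinate $e$ equal to $u_e$. Any limit point $w$ of these preimages thus satisfies $(G^jw)_e=u_e$ for all $j\ge0$. Its forward orbit is dense in $\Omega$, which proves the claim.

By the claim and compactness, there is $s\ge1$ such that $u\le x\le u+s(v-u)$ for all $x\in\Omega$. Each $G^t$ is monotone and concave and fixes $u$. Therefore
$$u\le G^tx\le u+s(G^tv-u)\qquad(x\in\Omega).$$
The right side tends to $u$, while $G^t\Omega=\Omega$. So $\Omega=\{u\}$. As a positive limit of metrics, $u$ is a pair of metrics.

**Linear rate.** The coupling polytopes have finitely many extreme points. For all small $h$ we therefore have the exact identity $G(u+h)=u+J(h)$, where
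$$J(h)_e=\frac{h_e+\min\{\langle\pi,h\rangle:\ \pi\in\Pi_e\text{ is }u\text{-optimal}\}}{1+\rho_0}.$$
Every coupling in this minimum satisfies $\langle\pi,u\rangle=\rho_0u_e$. Hence $J$ is nonexpansive for the norm $|h|_u=\max_e|h_e|/u_e$. It is also positively homogeneous.

It follows that $\mathcal C=\{h:J^th\to0\}$ is a closed, $J$-invariant cone. On its unit sphere, the continuous functions $|J^th|_u$ decrease pointwise to zero. Dini's theorem gives an integer $T$ with
$$|J^Th|_u\le\tfrac12|h|_u\qquad(h\in\mathcal C).$$
For large $t$, the errors $G^tz^{(0)}-u$ evolve under $J$ and belong to $\mathcal C$. They therefore decay geometrically. Normalization is Lipschitz near $u$, so the same holds for $z^{(t)}$. ∎

## 8. O5: Entropic Transport

### 8.1 Statement

The debiasing terms enter the Sinkhorn divergence with a negative sign, so monotonicity in the cost is no longer available. Proposition 3.2 does not require it.

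**Observation 8.1.** Let $\tau>0$ and $\ell=\varepsilon\log\max\{m,n\}$. Suppose $\ell\le\theta\tau r/4$.

Then $\Phi_A^{\tau,\varepsilon}$ and $\Phi_B^{\tau,\varepsilon}$ map nonzero costs to positive costs, and both are $(1-\theta/3)$-Lipschitz for $d_H$. The entropic singular equations have a unique solution among normalized costs. The power iteration converges to it linearly from every nonzero cost. Each component of this solution is within $3\ell/(\theta\tau r)$ of the corresponding component of $(C_\tau,D_\tau)$.

### 8.2 Proof

Let $C$ be normalized. Every coupling satisfies
$$\max\{H(a),H(b)\}\le H(\pi)\le H(a)+H(b).$$
The entropic term subtracted in $E_C$ therefore lies in $[0,\ell]$. This gives
$$W_C(a,b)-\ell\le E_C(a,b)\le W_C(a,b),\qquad -\ell\le E_C(a,a)\le0,$$
and hence $|S_C-W_C|\le\ell$.

Fix $i\ne j$, and write $R=R^A_{ij}$ and $w=\langle\pi^{ij},C\rangle$. The same bounds, together with (1), yield
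$$w\le R/2+\ell,\qquad\langle\bar\pi^{ij},C\rangle\le\ell,\qquad\Phi_A^{\tau,\varepsilon}(C)_{ij}\ge w+\tau R-\ell>0.$$
Since $w/(w+\tau R-\ell)$ is increasing in $w$,
$$\frac{w}{\Phi_A^{\tau,\varepsilon}(C)_{ij}}\le\frac{R/2+\ell}{R/2+\tau R}=1-\theta+\frac{\theta\ell}{\tau R}\le1-\frac{3\theta}{4}.$$
Also,
$$\frac{\langle\bar\pi^{ij},C\rangle}{\Phi_A^{\tau,\varepsilon}(C)_{ij}}\le\frac{\ell}{\tau R-\ell}\le\frac\theta3 .$$
Proposition 3.2 gives the Lipschitz constant $1-5\theta/12\le1-\theta/3$. The argument for $B$ is identical, and Banach's theorem gives uniqueness and convergence.

Finally, corresponding off-diagonal entries of $\Phi^{\tau,\varepsilon}$ and $\Phi^\tau$ differ by at most $\ell$, and both are at least $3\tau r/4$. Thus (6) applies with $\eta=8\ell/(3\tau r)$. Inequality (4) gives the stated distance. ∎

## 9. Conclusion

Any positive amount of regularization makes Wasserstein singular vectors unique, stable under perturbation of the data, and computable at a sharp data-independent linear rate. Without regularization, both existence and uniqueness can fail for positive matrices. Existence can fail only in the presence of a proper lumping, and almost every matrix with connected support has none. For those matrices, the averaged iteration computes an unregularized singular pair at a linear rate. Generic uniqueness at $\tau=0$ and the need for averaging remain open.

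## References

[1] M. Akian, S. Gaubert, A. Hochart. A game theory approach to the existence and uniqueness of nonlinear Perron–Frobenius eigenvectors. *Discrete Contin. Dyn. Syst.*, 2020.

[2] J. Auffenberg, J. Bresch, O. Melnyk, G. Steidl. Unsupervised ground metric learning. arXiv preprint, 2025.

[3] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 1957.

[4] M. Cuturi, D. Avis. Ground metric learning. *J. Mach. Learn. Res.*, 2014.

[5] K. M. Düsterwald, S. Hromadka, M. Yamada. Fast unsupervised ground metric learning with tree-Wasserstein distance. *ICLR*, 2025.

[6] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019.

[7] G.-J. Huizing, L. Cantini, G. Peyré. Unsupervised ground metric learning using Wasserstein singular vectors. *ICML*, 2022.

[8] J.-F. Jiang. Sublinear discrete-time order-preserving dynamical systems. *Math. Proc. Cambridge Philos. Soc.*, 1996.

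[9] B. Lemmens, R. Nussbaum. *Nonlinear Perron–Frobenius Theory*. Cambridge University Press, 2012.

[10] B. Lins. Convergence of iterates in nonlinear Perron–Frobenius theory. *Discrete Contin. Dyn. Syst. B*, 2023.

[11] Y. Ollivier. Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.*, 2009.

[12] F. Völlering. Constant curvature metrics for Markov chains. arXiv preprint, 2017.
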